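\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bA}{\mathbf{A}_\varepsilon}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bQ}{\bar{\mathbf{Q}}}
\newcommand{\bP}{\mathbf{\Pi}}
\newcommand{\bSig}{\mathbf{\Sigma}}

\begin{document}
\title{A short existence proof for linear-quadratic Nash games between weakly coupled graphon teams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.} Xu, Gou and Huang proved that, on any fixed finite horizon, the coupled operator-valued Riccati equations of a linear-quadratic game between two graphon teams are solvable when the coupling between the teams is small enough. This yields a feedback Nash equilibrium. We give a short direct proof with an explicit smallness condition. Each team's value is almost nonnegative, and it is at most the cost of applying no control, on which the other team has little influence. These two bounds rule out blow-up. The argument uses one completion of squares and Picard's theorem. It needs no existence theorem for Riccati equations, no solution of the uncoupled problem and no perturbation theorem.
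\\[2mm]
{\bf Keywords:} Graphon teams; feedback Nash equilibrium; coupled Riccati equations; weak coupling.
\\[2mm]
{\bf 2020 Mathematics Subject Classification:} 91A15, 49N10, 34G20.
\end{minipage}
\end{center}

\section{Introduction}
Fix a horizon $T>0$ and put $\HH=L^2[0,1]$. We write $\langle\cdot,\cdot\rangle$ for the inner products of $\HH$ and $\HH^2$, and $\|\cdot\|$ for vector and operator norms. Throughout, $\{i,j\}=\{1,2\}$.

In the game of Xu, Gou and Huang \cite{XGH}, the agents of each team are labelled by $\alpha\in[0,1]$. The $\HH$-valued state $x^i$ of team $i$ starts from a deterministic $x_0^i$ and responds to the control $u^i$ according to
\begin{equation}\label{state}
dx_t^i=\big\{(A_iI+D_iM_i)x_t^i+B_iu_t^i+\varepsilon F_i\bar Mx_t^j\big\}dt+\sigma_i\,dW_t^i .
\end{equation}
Here $(M_i\varphi)(\alpha)=\int_0^1M_i(\alpha,\beta)\varphi(\beta)d\beta$ for a graphon $M_i$, that is, a symmetric measurable kernel with values in $[-1,1]$. The operator $\bar M$ has kernel $1$, so $\|\bar M\|=1$. The noises $W^1,W^2$ are independent $\HH$-valued Wiener processes with trace-class covariances $\mathbf Q_1,\mathbf Q_2$. Admissible controls form the space $\mathcal U$ of $\HH$-valued processes that are progressively measurable for the augmented filtration of $(W^1,W^2)$ and satisfy $E\int_0^T\|u_t\|^2dt<\infty$. Team $i$ pays
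\[
J^i(u^1,u^2)=\frac12E\int_0^T\big\{\bar Q_i\|(I-\Gamma_iM_i)x_t^i\|^2+R_{ii}\|u_t^i\|^2+\varepsilon R_{ij}\|u_t^j\|^2\big\}dt+\frac12\bar Q_{if}E\|x_T^i\|^2 .
\]
We assume $\bar Q_i\ge0$, $\bar Q_{if}\ge0$ and $R_{ii}>0$. The real constants $A_i,B_i,D_i,F_i,\Gamma_i,\sigma_i,R_{ij},\varepsilon$ may have either sign.

\begin{problem}\label{prob}
Find continuous maps $K_1,K_2:[0,T]\to\mathcal L(\HH^2,\HH)$ such that, for all $v\in\mathcal U$,
\[
J^1(K_1x,K_2x)\le J^1(v,K_2x),\qquad J^2(K_1x,K_2x)\le J^2(K_1x,v).
\]
In each cost, $x=(x^1,x^2)$ is the state generated by the two strategies shown. Such a pair is a feedback Nash equilibrium.
\end{problem}

The main theorem of \cite{XGH}, Theorem 3.2 there, says that the Riccati system of this problem has a solution on $[0,T]$ for all small $|\varepsilon|$. Its proof, the only one we know of, has three parts. The existence theorem for operator Riccati equations \cite[Part IV, Chapter 1, Th.~2.1]{BDDM} is quoted. A block computation turns it into a solution of the system at $\varepsilon=0$. A theorem on parameter dependence in Banach spaces is then proved, by a study of maximal solutions, in order to reach $\varepsilon\ne0$.

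We replace all three parts by one estimate. Its source is the classical argument for a single controller, going back to Kalman \cite{Kalman}: the value lies between zero and the cost of the zero control. In a game, the latter cost depends on the opponent's feedback, which is itself unknown. In the present model, however, that feedback reaches an idle team only through terms carrying a factor $\varepsilon$. So the argument that would ordinarily prove the quoted single-controller theorem can be applied to the coupled system itself, and there is nothing left to perturb. The identity on which it rests also gives the Nash property.

Coupled Riccati equations have been studied extensively in finite dimensions. Papavassilopoulos and Cruz \cite{PC} and Freiling et al.\ \cite{FJA} gave sufficient conditions for existence, the latter by comparison methods. Ba\c{s}ar and Srikant \cite{BS} treated stochastic games with a small coupling parameter. The scheme of assuming a bound and then improving it by means of a small parameter is also known. Cirant and Redaelli \cite{CR} and Redaelli \cite{Red} used it for games with many players, together with the evaluation of quadratic forms along linear flows. Fiechtner and Blanchet \cite{FB} excluded blow-up in a trading game by a priori bounds. Our contribution is the short proof of the theorem of \cite{XGH} and the explicit condition that comes with it.

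Section 2 sets up the Riccati system and completes the square. Section 3 contains the existence proof, and Section 4 concludes.

\section{Two-team Nash equilibrium}
On $\HH^2$, the dynamics \eqref{state} read $dx_t=(\bA x_t+\bB_1u_t^1+\bB_2u_t^2)dt+\bSig\,dW_t$. Here $W=(W^1,W^2)$ has covariance $\mathbf Q=\mathbf Q_1\oplus\mathbf Q_2$, and
\[
\bA=\begin{pmatrix}A_1I+D_1M_1&\varepsilon F_1\bar M\\ \varepsilon F_2\bar M&A_2I+D_2M_2\end{pmatrix},\quad
\bB_1=\begin{pmatrix}B_1I\\0\end{pmatrix},\quad
\bB_2=\begin{pmatrix}0\\B_2I\end{pmatrix},\quad
\bSig=\sigma_1I\oplus\sigma_2I .
\]
Let $\mathbb S(\HH^2)$ be the Banach space of bounded self-adjoint operators on $\HH^2$. Define $\bS_i,\bS_{ij},\bQ_i,\bG_i\in\mathbb S(\HH^2)$ by
\begin{gather*}
\bS_i=\frac{2}{R_{ii}}\bB_i\bB_i^*,\qquad \bS_{ij}=\frac{2R_{ij}}{R_{jj}^2}\bB_j\bB_j^*,\\
\langle\bQ_ix,x\rangle=\tfrac12\bar Q_i\|(I-\Gamma_iM_i)x^i\|^2,\qquad
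\langle\bG_ix,x\rangle=\tfrac12\bar Q_{if}\|x^i\|^2 .
\end{gather*}
The last two forms are nonnegative and depend on $x^i$ only. The Riccati system is
\begin{equation}\label{ric}
\left\{
\begin{aligned}
&\dot\Pi^i+\Pi^i\bA+\bA^*\Pi^i-\Pi^i\bS_i\Pi^i-\Pi^i\bS_j\Pi^j-\Pi^j\bS_j\Pi^i+\varepsilon\Pi^j\bS_{ij}\Pi^j+\bQ_i=0,\\
&\Pi^i(T)=\bG_i,\qquad i=1,2.
\end{aligned}\right.
\end{equation}
Its unknown $\bP=(\Pi^1,\Pi^2)$ takes values in the Banach space $\mathcal D=\mathbb S(\HH^2)\times\mathbb S(\HH^2)$, with norm $\|\bP\|=\max_i\|\Pi^i\|$. By a solution we mean a $C^1$ map into $\mathcal D$. When $\bP$ is identified with $\Pi^1\oplus\Pi^2$, system \eqref{ric} is exactly the block-diagonal equation (12) of \cite{XGH}, written block by block.

Given a solution on an interval $[t,T]$, set
\[
K_i(s)=-\frac{2}{R_{ii}}\bB_i^*\Pi^i(s),\qquad\text{so that}\qquad \bB_iK_i=-\bS_i\Pi^i .
\]
Suppose that team $j$ plays $K_jx$ and team $i$ plays $v$. The drift of the state and the running cost of team $i$ are then
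\begin{align*}
b_i(s,x,v)&=(\bA-\bS_j\Pi^j)x+\bB_iv,\\
\ell_i(s,x,v)&=\langle\bQ_ix,x\rangle+\tfrac12R_{ii}\|v\|^2+\varepsilon\langle\bS_{ij}\Pi^jx,\Pi^jx\rangle .
\end{align*}
For all $x\in\HH^2$ and $v\in\HH$, equation \eqref{ric} gives the usual completion of squares:
\begin{equation}\label{square}
\begin{aligned}
\langle\dot\Pi^ix,x\rangle+2\langle\Pi^ix,b_i(s,x,v)\rangle+\ell_i(s,x,v)
&=\langle\bS_i\Pi^ix,\Pi^ix\rangle+2\langle\bB_i^*\Pi^ix,v\rangle+\tfrac12R_{ii}\|v\|^2\\
&=\tfrac12R_{ii}\|v-K_ix\|^2 .
\end{aligned}
\end{equation}
A first consequence is the verification result \cite[Th.~2.1]{XGH}.

\begin{proposition}\label{verif}
If \eqref{ric} has a solution on $[0,T]$, then $(K_1,K_2)$ solves Problem \ref{prob}, and the equilibrium cost of team $i$ is
\begin{equation}\label{value}
V^i=\langle\Pi^i(0)x_0,x_0\rangle+\int_0^T\operatorname{tr}[\Pi^i(s)\bSig\mathbf Q\bSig^*]\,ds .
\end{equation}
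\end{proposition}

\begin{proof}
Let team $j$ play $K_jx$, and let team $i$ play either a control $v\in\mathcal U$ or the feedback $v=K_ix$. The state equation is linear with bounded coefficients, so it has a unique solution, and $E\sup_s\|x_s\|^2<\infty$. In particular, the feedback controls are admissible. It\^o's formula \cite[Chapter 4]{DZ} states that
\[
d\langle\Pi^ix_s,x_s\rangle=\big\{\langle\dot\Pi^ix_s,x_s\rangle+2\langle\Pi^ix_s,b_i(s,x_s,v_s)\rangle+\operatorname{tr}[\Pi^i\bSig\mathbf Q\bSig^*]\big\}ds+2\langle\Pi^ix_s,\bSig\,dW_s\rangle .
\]
The stochastic integral has mean zero. By \eqref{square}, team $i$ therefore pays $V^i+\frac12R_{ii}E\int_0^T\|v_s-K_ix_s\|^2ds$. This is at least $V^i$, with equality for $v=K_ix$.
\end{proof}

\section{Existence of solutions for the coupled Riccati equations}
The smallness condition involves four constants, none of which depends on $\varepsilon$:
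\begin{gather*}
c=\max_{i=1,2}\max\big\{\|A_iI+D_iM_i\|,\ |F_i|,\ \|\bS_i\|,\ \|\bS_{ij}\|\big\},\\
m=e^{2cT}\max_{i=1,2}\big(\|\bG_i\|+T\|\bQ_i\|\big),\qquad r=4m+1,\qquad \rho=e^{2c(1+r)T}.
\end{gather*}

\begin{theorem}\label{main}
Assume that
\begin{equation}\label{small}
|\varepsilon|\le1\qquad\text{and}\qquad\delta:=|\varepsilon|\,cTr^2\rho^2<1 .
\end{equation}
Then \eqref{ric} has a unique solution in $C^1([0,T];\mathcal D)$, and the strategies $\bar u^i=-\frac{2}{R_{ii}}\bB_i^*\Pi^i(t)x$ form a feedback Nash equilibrium with costs \eqref{value}. In particular, for every $T>0$ this holds whenever $|\varepsilon|\le\varepsilon_0:=(1+cTr^2\rho^2)^{-1}$.
\end{theorem}

The proof rests on the following estimate.

\begin{lemma}\label{bound}
Assume \eqref{small} and let $0\le t<T$. If $\bP$ solves \eqref{ric} on $[t,T]$ and $\|\bP\|\le r$ there, then $\|\bP(t)\|<r$.
\end{lemma}

\begin{proof}
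Fix $i$ and a unit vector $\xi\in\HH^2$. Consider the noiseless system
\[
\dot y=b_i(s,y,v),\qquad y(t)=\xi,
\]
for the two choices $v=K_iy$ and $v=0$. Integrating \eqref{square} along $y$ gives
\begin{equation}\label{path}
\langle\Pi^i(t)\xi,\xi\rangle=\langle\bG_iy(T),y(T)\rangle+\int_t^T\ell_i(s,y,v)\,ds-\frac{R_{ii}}2\int_t^T\|v-K_iy\|^2ds .
\end{equation}
We have $\|\bA\|\le2c$, so for either choice $y$ solves a linear equation whose coefficient has norm at most $2c+2cr$. Hence $\|y\|\le\rho$ on $[t,T]$. The $\varepsilon$-term of $\ell_i$ thus contributes at most $|\varepsilon|cTr^2\rho^2=\delta$ to \eqref{path} in absolute value.

\emph{Take $v=K_iy$.} The last integral in \eqref{path} vanishes, and all remaining terms except the $\varepsilon$-term are nonnegative. Therefore
\[
\langle\Pi^i(t)\xi,\xi\rangle\ge-\delta .
\]

\emph{Take $v=0$.} Since $\bS_j$ maps into the $j$th component of $\HH^2$, the $i$th component of $y$ satisfies
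\[
\dot y^i=(A_iI+D_iM_i)y^i+\varepsilon F_i\bar My^j .
\]
By variation of constants and $r,\rho\ge1$, we get $\|y^i\|\le e^{cT}(1+|\varepsilon|cT\rho)\le e^{cT}(1+\delta)\le2e^{cT}$. The forms of $\bG_i$ and $\bQ_i$ depend on $y^i$ only, so dropping the last term of \eqref{path} yields
\[
\langle\Pi^i(t)\xi,\xi\rangle\le4e^{2cT}\big(\|\bG_i\|+T\|\bQ_i\|\big)+\delta\le4m+\delta .
\]

As $\Pi^i(t)$ is self-adjoint and $\xi$ is an arbitrary unit vector, $\|\Pi^i(t)\|\le4m+\delta<r$.
\end{proof}

It remains to apply Picard's theorem \cite[Th.~7.3]{Brezis}, which we state with time reversed: if $g$ is a globally Lipschitz map of a Banach space $X$ into itself, then $\dot z=g(z)$ has a unique solution in $C^1([0,T];X)$ for each prescribed $z(T)$.

\begin{proof}[Proof of Theorem \ref{main}]
Write \eqref{ric} as $\dot\bP=f(\bP)$. The map $f:\mathcal D\to\mathcal D$ is a continuous polynomial of degree at most two, so it is Lipschitz on bounded sets. Uniqueness follows by Gronwall's inequality.

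The radial retraction $p(Z)=rZ/\max\{r,\|Z\|\}$ of $\mathcal D$ onto its ball of radius $r$ is $2$-Lipschitz. Hence $f\circ p$ is globally Lipschitz, and
\[
\dot\bP=f(p(\bP)),\qquad\bP(T)=(\bG_1,\bG_2)
\]
has a solution on $[0,T]$. Note that $\|\bP(T)\|\le m<r$. If $\|\bP(t)\|=r$ for some $t$, take the largest such $t$. On $[t,T]$ we then have $\|\bP\|\le r$, so $\bP$ solves \eqref{ric} there, and Lemma \ref{bound} gives the contradiction $\|\bP(t)\|<r$. Thus $\|\bP\|<r$ throughout, and $\bP$ solves \eqref{ric} on $[0,T]$. Proposition \ref{verif} gives the equilibrium.
\end{proof}

\begin{remark}
The constants $r$ and $\rho$ stay bounded as $T\downarrow0$, so \eqref{small} also holds for $\varepsilon=1$ and all small $T$. Theorem \ref{main} therefore includes short-time solvability at $\varepsilon=1$, which is stated separately, with other constants, in \cite[Th.~3.1]{XGH}.
\end{remark}

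\begin{remark}
The equilibrium constructed in \cite{XGH} is a feedback one, as above: during a deviation the opponent keeps its feedback law. Problem 1.1 of \cite{XGH} can also be read in the open-loop sense, where the opponent keeps its control process. That version needs no Riccati equation when $|\varepsilon|$ is small. On the Hilbert space $\mathcal U^2$ we have $(\nabla_{u^1}J^1,\nabla_{u^2}J^2)=N_\varepsilon u+h_\varepsilon$. The bounded operator $N_\varepsilon$ is norm continuous in $\varepsilon$, because $e^{s\bA}$ is so uniformly in $s\in[0,T]$. At $\varepsilon=0$ it is block diagonal, with blocks at least $R_{ii}I$. For small $|\varepsilon|$ it is therefore invertible, and its diagonal blocks, the Hessians of $J^i$ in $u^i$, remain positive. Hence $u=-N_\varepsilon^{-1}h_\varepsilon$ is the unique open-loop equilibrium.
\end{remark}

\section{Conclusions and future work}
For any finite horizon and sufficiently weak coupling, the Riccati system of the two-team game is uniquely solvable and gives a feedback Nash equilibrium. Both conclusions come from identity \eqref{square}. Along the stochastic state it gives the Nash property, and along two deterministic paths it gives the bound needed for existence. The threshold $\varepsilon_0$ is explicit, but it decreases very rapidly with $T$ and we do not claim that it is sharp. A natural next question is whether comparison with a stabilizing feedback, in place of the zero control, can give a threshold independent of $T$ under suitable further assumptions.

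\end{document}
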